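\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\diag}{diag}

\title{The Sharp Min-Max Regret of Distribution-Free Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider batch linear regression with square loss under misspecification. A learner observes $N-1$ i.i.d.\ pairs $(X,Y)\in\R^d\times\R$, predicts the label of a new feature vector, and is compared with the best linear function. The only assumption is $E\{Y^2|X\}\le\sigma^2$. In particular, the feature distribution is unknown and need not have any moments, and the regression function need not be linear. The best previous bound on the regret, $2\sigma^2d/N$, goes back to Forster and Warmuth and is twice the classical lower bound. We close this gap. We give an explicit predictor, as cheap to compute as least squares, whose regret is at most $\sigma^2\min\{d/N,1\}$ for all $N$ and $d$. We show that this is the min-max regret up to a factor that tends to one as $N\to\infty$, uniformly in $d$. As Vituri and Feder do for log-loss, we write the regret of a prior as a Bayes risk minus a mismatch penalty. The main new tool is a lower bound on the penalty, which rests on the fact that an off-diagonal entry of the hat matrix is a positive semidefinite kernel in the two samples that index it. The same tool shows that the last Vovk--Azoury--Warmuth prediction has regret at most $5\sigma^2d/(4N)$.
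\end{abstract}

\section{Introduction}\label{sec:intro}

Linear regression with random features is among the most basic problems of statistical learning. A learner receives training pairs $x^{N-1},y^{N-1}$ and a test feature $x_N\in\R^d$, and predicts $y_N$ under the square loss. Its regret, or excess risk, is its expected loss minus that of the best linear function. For a correct linear model with noise variance $\sigma^2$ and a fixed, regular feature distribution, the optimal regret is asymptotically $\sigma^2d/N$. We ask what remains of this formula when the model is wrong and nothing is known about the features.

In this distribution-free setting one assumes only that $|Y|\le\sigma$, or more generally that $E\{Y^2|X\}\le\sigma^2$. Least squares, and indeed every learner that outputs a linear function, then fails to have a vanishing worst-case regret \cite{MVZ}; see also \cite{VZ}. The classical guarantee for truncated least squares \cite[Theorem 11.3]{GKKW} has an extra logarithm and a constant larger than one in front of the approximation error. The online forecaster of Vovk \cite{Vovk} and of Azoury and Warmuth \cite{AW} also loses a logarithm when its predictions are averaged. Forster and Warmuth \cite{FW} modified that forecaster and proved the bound $2\sigma^2d/N$ for bounded labels. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} extended it to the conditional second moment assumption, and proved the bound $8\sigma^2d/N$ for truncated least squares. To our knowledge, the factor two between the Forster--Warmuth bound and the lower bound $(1-o(1))\sigma^2d/N$ has not been reduced since it first appeared.

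Sharp constants are available in several neighboring problems. If the feature distribution is known, the projection estimator has regret at most $\sigma^2d/(N-1)$, see \cite{Tsybakov}. If the model is correct and only the noise variance is bounded, least squares is exactly min-max, although its risk may be infinite \cite{Mourtada}. For online regression with features given in advance, the optimal constant in the cumulative regret is also known \cite{GGHS}. None of these results covers an unknown design together with misspecification in the batch setting.

Also related is the work of Vituri and Feder \cite{VF} on batch learning with log-loss; see also \cite{FP} for the online case and \cite{VF2}. There the data come from a set $\Phi$ that is larger than the hypothesis class $\Theta$. They express the regret of a prior on $\Phi$ as a conditional mutual information minus a penalty for the distance from $\Theta$. They then use the penalty to argue that the min-max regret is close to its well-specified value. This suggests that the right constant for regression is one.

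Their argument requires the conditional capacity of $\Phi$ to vanish, whereas our set $\Phi$ is not learnable at all. We state an analogous decomposition, and bound the penalty by a different method. Existing proofs of $O(d/N)$ bounds \cite{FW,MVZ} replace the risk of the best linear function by the smaller training error of least squares. We show that this step cannot lead to a constant below two. To avoid it we use the independence of the samples, through a positivity property of the hat matrix.

Our main result is that, for all $N\ge2$ and $d\ge1$, the min-max regret satisfies
\begin{equation}\label{eq:main}
\left(1-\frac{4\sqrt{\log N}}{N^{1/4}}\right)\sigma^2\min\left\{\frac dN,1\right\}
\le R_N^*(\Theta,\Phi)\le\sigma^2\min\left\{\frac dN,1\right\}.
\end{equation}
The upper bound is attained by an explicit predictor that does not depend on $\sigma$. The lower bound already holds for well-specified models with labels $\pm\sigma$. Thus misspecification has no first order cost, whatever the ratio between $d$ and $N$.

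Section \ref{sec:problem} states the problem. Section \ref{sec:analysis} proves (\ref{eq:main}). Section \ref{sec:algorithm} presents the algorithm and compares it with the earlier predictors. Section \ref{sec:extensions} treats combined batch and online learning and vector labels, and Section \ref{sec:conclusions} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Regression under the misspecification setting}

Fix $N\ge2$, $d\ge1$ and $\sigma>0$. The set $\Phi$ of data generating distributions consists of all laws $P_\phi$ of a pair $Z=(X,Y)\in\R^d\times\R$ such that
\begin{equation}
E\{Y^2|X\}\le\sigma^2\quad\text{almost surely}.
\end{equation}
The hypotheses are the functions $x\mapsto\theta^\top x$, with $\theta\in\Theta=\R^d$. We denote by $\Phi_0\subset\Phi$ the set of laws for which $Y\in\{-\sigma,\sigma\}$ and $E\{Y|X\}=\theta^\top X$ for some $\theta$. These laws are well specified.

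The samples $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, are i.i.d.\ with law $P_\phi$. A predictor is any measurable real function $Q=Q(x^N,y^{N-1})$. It is not required to be linear in $x_N$.

\subsection{Basic definitions}

The risk of a hypothesis and the best risk in the class are
\begin{equation}
\cL_\phi(\theta)=E\{(Y-\theta^\top X)^2\}\in[0,\infty],\qquad
\cL_\phi^*=\inf_\theta\cL_\phi(\theta)\le E\{Y^2\}.
\end{equation}
The regret and the min-max regret are
\begin{equation}
R_N(P_\phi,Q)=E\{(Y_N-Q)^2\}-\cL^*_\phi,\qquad
R_N^*(\Theta,\Phi)=\inf_Q\sup_{P_\phi\in\Phi}R_N(P_\phi,Q),
\end{equation}
and $R_N^*(\Theta,\Phi_0)$ is defined in the same way. With $\eta_\phi(x)=E\{Y|X=x\}$, the mismatch between $P_\phi$ and the class is
\begin{equation}
\Delta(P_\phi,\Theta)=\inf_\theta E\{(\eta_\phi(X)-\theta^\top X)^2\}.
\end{equation}

Let $\bX$ be the $N\times d$ matrix with rows $X_i^\top$, \emph{including the test feature}, and let $\bY=(Y_1,\dots,Y_N)^\top$. The hat matrix $H$ is the orthogonal projection of $\R^N$ onto the column space of $\bX$. Its diagonal entries $h_i=H_{ii}$ are the leverages. They satisfy
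\begin{equation}\label{eq:trace}
0\le h_i\le1,\qquad\sum_{i=1}^Nh_i=\operatorname{rank}\bX\le\min\{d,N\}.
\end{equation}
Norms of vectors are Euclidean, $\preceq$ is the positive semidefinite order, and logarithms are natural.

\section{Misspecified Batch Regression Analysis}\label{sec:analysis}

\subsection{The Regret of a Prior}

Let $\pi$ be a prior on a measurably parametrized family in $\Phi$. Draw $\phi\sim\pi$, and then draw the samples from $P_\phi$. The mixture predictor is $Q_\pi=E\{Y_N|X^N,Y^{N-1}\}$. The following is the square loss form of the decomposition in \cite[Theorem 1]{VF}.

\begin{lem}\label{lem:prior}
Define
\begin{equation}\label{eq:J}
J(\pi)=E\{(\eta_\phi(X_N)-Q_\pi)^2\}-E_\pi\{\Delta(P_\phi,\Theta)\}.
\end{equation}
Then
\begin{equation}\label{eq:J2}
J(\pi)=E\{(Y_N-Q_\pi)^2\}-E_\pi\{\cL_\phi^*\}=\min_QE_\pi\{R_N(P_\phi,Q)\}.
\end{equation}
In particular, $J(\pi)$ is a lower bound on the min-max regret over any set that carries $\pi$.
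\end{lem}

\begin{proof}
The noise $Y_N-\eta_\phi(X_N)$ has mean zero given $(\phi,X^N,Y^{N-1})$. Adding its second moment to both terms of (\ref{eq:J}) gives the first equality. The second holds because the conditional mean minimizes the mean square error.
\end{proof}

The first term of (\ref{eq:J}) plays the role of the conditional mutual information. It can be arbitrarily close to $\sigma^2$ for every $N$: let $X$ be uniform on a very large finite set, and give each point an independent random sign. Hence a bound of order $d/N$ requires an almost exact cancellation against the penalty. We obtain it by comparing both terms of (\ref{eq:J2}) with a single quadratic form in the labels.

\subsection{Bounding the Penalty}

We use a function $f$ on $[0,1]$ together with a sequence of functions $f_1,f_2,\dots$, in one of the following two cases:
\begin{align}
\text{(i)}\quad&f(h)=\frac h{1+h},&&f_l(h)=(1+h)^{-l-1}\quad(l\ge1);\label{eq:case1}\\
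\text{(ii)}\quad&f(h)=h,&&f_1(h)=1,\quad f_l(h)=0\quad(l\ge2).\label{eq:case2}
\end{align}
In both cases $f_l=|f^{(l)}|/l!$, and all these functions take values in $[0,1]$. Case (i) gives the main result, and case (ii) is used in Section \ref{sec:algorithm}.

The next lemma is the only step of the upper bound that needs more than exchangeability and a moment condition. Its proof uses the classical fact that a power series in an inner product, with nonnegative coefficients, is a positive semidefinite kernel \cite{Schoenberg}.

\begin{lem}\label{lem:pair}
Let $Z_1,\dots,Z_N$ be i.i.d., and let $\varepsilon_i=\varepsilon(Z_i)$ for a fixed measurable function $\varepsilon$. Assume that $Y_1$ and $\varepsilon_1$ are square integrable, and put $\xi_i=\varepsilon_i+f(h_i)Y_i$. In both cases (i) and (ii), the random variable
\begin{equation}\label{eq:T}
T=H_{12}\,\xi_1\xi_2+Y_1Y_2\sum_{l\ge1}H_{12}^{2l+1}f_l(h_1)f_l(h_2)
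\end{equation}
satisfies $E\{T\}\ge0$.
\end{lem}

\begin{proof}
\emph{Step 1: regularization.} Any symmetric matrix with $0\preceq H\preceq I$ has $|H_{12}|\le1/2$, since the operator norm of $H-I/2$ is at most $1/2$. On the set of such matrices, the right side of (\ref{eq:T}) is therefore continuous in $H$, and
\begin{equation}\label{eq:Tbound}
|T|\le(|\varepsilon_1|+|Y_1|)(|\varepsilon_2|+|Y_2|).
\end{equation}
The matrices $\bX(\bX^\top\bX+\lambda I)^{-1}\bX^\top$ belong to this set and converge to the hat matrix as $\lambda\downarrow0$. By dominated convergence, it suffices to prove the claim with $H$ replaced by this matrix, for a fixed $\lambda>0$. We do so for the rest of the proof.

\emph{Step 2: the dependence on two samples.} Condition on $Z_3,\dots,Z_N$, and let $B=\lambda I+\sum_{k\ge3}X_kX_k^\top$. For $z=(x,y)$ define
\begin{equation}
s(z)=\frac1{1+x^\top B^{-1}x}\in(0,1],\qquad\omega(z)=\sqrt{s(z)}\,B^{-1/2}x,
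\end{equation}
so that $\|\omega(z)\|^2=1-s(z)$. Write $s_i=s(Z_i)$, $\rho=\omega(Z_1)^\top\omega(Z_2)$ and $r=\rho^2$. Then
\begin{equation}\label{eq:r}
r\le(1-s_1)(1-s_2)<1.
\end{equation}
Let $\Gamma$ be the $2\times2$ matrix with entries $X_i^\top B^{-1}X_j$. By the Woodbury identity, the upper left $2\times2$ block of $I-H$ equals $(I+\Gamma)^{-1}$. Inverting this matrix gives
\begin{equation}\label{eq:block}
1-h_i=\frac{s_i}{1-r}\quad(i=1,2),\qquad H_{12}=\frac{\rho\sqrt{s_1s_2}}{1-r}.
\end{equation}

\emph{Step 3: separation of the variables.} Expanding $1/(1-r)$ already shows that $H_{12}$ is a positive semidefinite kernel. However, $\xi_1$ also depends on $Z_2$, through $h_1$. To remove this dependence, keep the samples fixed and let $K$ be an auxiliary variable with
\[
\Pr\{K=k\}=(1-r)r^k,\qquad k=0,1,\dots
\]
For $s\in(0,1]$ define
\begin{equation}
p_k(s)=1-\frac12\left(\frac2{2-s}\right)^{k+1}\ \text{in case (i)},\qquad
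p_k(s)=1-(k+1)s\ \text{in case (ii)}.
\end{equation}
We claim that
\begin{equation}\label{eq:moments}
E_K\{p_K(s_i)\}=f(h_i),\qquad
\operatorname{Cov}_K\big(p_K(s_1),p_K(s_2)\big)=\sum_{l\ge1}H_{12}^{2l}f_l(h_1)f_l(h_2).
\end{equation}
In case (ii) this follows from (\ref{eq:block}), because $K+1$ has mean $1/(1-r)$ and variance $r/(1-r)^2$.

In case (i), put $\tau_i=2/(2-s_i)>1$. We have $\tau_i(1-s_i)<1$, so $\tau_1\tau_2r<1$ by (\ref{eq:r}), and the geometric series below converge. By (\ref{eq:block}), $(1-r)(1+h_i)=2(1-r)-s_i$. Therefore
\begin{equation}\label{eq:first}
E_K\left\{\frac{\tau_i^{K+1}}2\right\}=\frac{1-r}{2-s_i-2r}=\frac1{1+h_i},
\end{equation}
which proves the first identity in (\ref{eq:moments}). Moreover,
\begin{align*}
(1-r)^2\big[(1+h_1)(1+h_2)-H_{12}^2\big]
&=\big(2(1-r)-s_1\big)\big(2(1-r)-s_2\big)-rs_1s_2\\
&=(1-r)\big[(2-s_1)(2-s_2)-4r\big].
\end{align*}
It follows that
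\begin{align*}
E_K\left\{\frac{(\tau_1\tau_2)^{K+1}}4\right\}
&=\frac{1-r}{(2-s_1)(2-s_2)-4r}=\frac1{(1+h_1)(1+h_2)-H_{12}^2}\\
&=\sum_{l\ge0}\frac{H_{12}^{2l}}{(1+h_1)^{l+1}(1+h_2)^{l+1}}.
\end{align*}
The term $l=0$ is the product of the two means in (\ref{eq:first}). Subtracting it proves the second identity.

\emph{Step 4: positivity.} Define $\psi_k(z)=\sqrt{s(z)}\,\big(\varepsilon(z)+p_k(s(z))y\big)$. By (\ref{eq:moments}) and (\ref{eq:block}),
\begin{align}\label{eq:kernel}
\begin{aligned}
T&=H_{12}\,E_K\big\{(\varepsilon_1+p_K(s_1)Y_1)(\varepsilon_2+p_K(s_2)Y_2)\big\}\\
&=\sum_{k\ge0}\rho^{2k+1}\psi_k(Z_1)\psi_k(Z_2).
\end{aligned}
\end{align}
Consider the sequence of tensors $\Psi(z)=\big(\psi_k(z)\,\omega(z)^{\otimes(2k+1)}\big)_{k\ge0}$. Relations (\ref{eq:Tbound}) and (\ref{eq:kernel}) hold for all values of $Z_1$ and $Z_2$. Taking both equal to $z$ shows that $\Psi(z)$ lies in the Hilbert space $\bigoplus_k(\R^d)^{\otimes(2k+1)}$, with
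\[
\|\Psi(z)\|\le|\varepsilon(z)|+|y|.
\]
Thus $\Psi(Z_1)$ is integrable, and (\ref{eq:kernel}) reads $T=\langle\Psi(Z_1),\Psi(Z_2)\rangle$. Given $Z_3,\dots,Z_N$, the map $\Psi$ is fixed and $Z_1,Z_2$ are i.i.d. Hence
\[
E\{T|Z_3,\dots,Z_N\}=\big\|E\{\Psi(Z_1)|Z_3,\dots,Z_N\}\big\|^2\ge0.\qedhere
\]
\end{proof}

Lemma \ref{lem:pair} yields a lower bound on the best linear risk in which $\theta$ does not appear. We will use the Schur product theorem: the entrywise product of positive semidefinite matrices is positive semidefinite \cite[Section 7.5]{HJ}.

\begin{lem}\label{lem:penalty}
In either case (i) or (ii), let $A=\diag(1+f(h_i))$ and
\begin{equation}\label{eq:c}
c(h)=(1-h)\Big(\frac{f(h)^2}h+\sum_{l\ge1}h^{2l}f_l(h)^2\Big),\qquad c(0)=0.
\end{equation}
For every law $P_\phi$ with $E\{Y^2\}<\infty$,
\begin{equation}\label{eq:penalty}
N\cL_\phi^*\ge E\Big\{\|(I-H)A\bY\|^2-\sum_{i=1}^Nc(h_i)Y_i^2\Big\}.
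\end{equation}
\end{lem}

\begin{proof}
Fix $\theta$ with $\cL_\phi(\theta)<\infty$, and take $\varepsilon_i=Y_i-\theta^\top X_i$ in Lemma \ref{lem:pair}. Then $\xi=A\bY-\bX\theta$. Since $I-H$ is a projection that annihilates $\bX\theta$,
\begin{equation}\label{eq:split}
\|(I-H)A\bY\|^2=\xi^\top(I-H)\xi=\sum_i(1-h_i)\xi_i^2-\sum_{i\ne j}H_{ij}\xi_i\xi_j.
\end{equation}

For the first sum, note that for $0<h\le1$ and real $e,b$,
\[
e^2+\frac{1-h}h\,b^2-(1-h)(e+b)^2=\frac{(he-(1-h)b)^2}h\ge0.
\]
Consequently
\begin{equation}\label{eq:diag}
(1-h_i)\xi_i^2\le\varepsilon_i^2+(1-h_i)\frac{f(h_i)^2}{h_i}Y_i^2.
\end{equation}
When $h_i=0$ we have $\xi_i=\varepsilon_i$, and (\ref{eq:diag}) holds with the last term read as zero.

For the second sum, apply Lemma \ref{lem:pair} to each ordered pair of indices. With $b_{l,i}=f_l(h_i)Y_i$, this gives
\begin{equation}\label{eq:off}
-E\Big\{\sum_{i\ne j}H_{ij}\xi_i\xi_j\Big\}\le E\Big\{\sum_{l\ge1}\sum_{i\ne j}H_{ij}^{2l+1}b_{l,i}b_{l,j}\Big\}.
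\end{equation}
The entrywise product of $I-H$ with $2l$ copies of $H$ is positive semidefinite. Its diagonal entries are $(1-h_i)h_i^{2l}$, and its other entries are $-H_{ij}^{2l+1}$. Hence
\begin{equation}\label{eq:schur}
\sum_{i\ne j}H_{ij}^{2l+1}b_{l,i}b_{l,j}\le\sum_i(1-h_i)h_i^{2l}f_l(h_i)^2Y_i^2.
\end{equation}
Combining (\ref{eq:split})--(\ref{eq:schur}), we obtain
\[
E\{\|(I-H)A\bY\|^2\}\le N\cL_\phi(\theta)+E\Big\{\sum_ic(h_i)Y_i^2\Big\}.
\]
Taking the infimum over $\theta$ completes the proof.
\end{proof}

Compare (\ref{eq:penalty}) with the usual bound $N\cL^*_\phi\ge E\{\|(I-H)\bY\|^2\}$. The matrix $A$ enlarges each label according to its leverage before the fit. This compensates for the optimism of the training error.

\subsection{Bounding the Min-Max Regret}

We now construct a predictor whose loss is controlled by the same quadratic form. For $h\in[0,1]$ define
\begin{align}\label{eq:functions}
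\begin{aligned}
a(h)&=\frac{1+2h}{1+h},&g(h)&=\frac{\sqrt2\,h}{1+h}\sqrt{\frac{1+4h+h^2}{1+2h}},\\
u(h)&=\frac{a(h)+g(h)}{\sqrt2},&v(h)&=\frac{a(h)-g(h)}{\sqrt2},\\
\alpha(h)&=(1-h)u(h)+hg(h),\quad&\beta(h)&=(1-h)v(h).
\end{aligned}
\end{align}
The first two functions come from case (i) of Lemma \ref{lem:penalty}. Indeed $a=1+f$, and summing the series in (\ref{eq:c}) gives
\begin{equation}\label{eq:cg}
c(h)=\frac{h(1-h)(1+3h)}{(1+h)^2(1+2h)},\qquad c(h)+g(h)^2=h.
\end{equation}
We need one elementary inequality.

\begin{lem}\label{lem:scalar}
For all $h\in[0,1]$ we have $\alpha(h)^2+\beta(h)^2\ge1$.
\end{lem}

\begin{proof}
Let $t=h(1-h)$ and $\kappa=\sqrt{(1+4h+h^2)/(1+2h)}$. Expanding the squares,
\[
\alpha^2+\beta^2=(1-h)^2a^2+\big(1-(2-\sqrt2)t\big)g^2+\sqrt2\,t\,a\,g.
\]
Since $(1-h)^2(1+2h)^2-(1+h)^2=-4h^2(1+t)$, it follows that
\[
(1+h)^2(\alpha^2+\beta^2-1)=2h^2S,
\]
where
\[
S=-2(1+t)+\kappa^2-(2-\sqrt2)t\kappa^2+(1-h)(1+2h)\kappa.
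\]
We bound the last three terms using
\[
\kappa^2=1+h+\frac t{1+2h}\ge1+h+\frac t3,\qquad\kappa^2\le2,
\]
and
\[
(1+2h)\kappa=\sqrt{(1+3h)^2+2h^3}\ge1+3h.
\]
As $(1-h)(1+3h)=1-h+3t$, we get $S\ge(2\sqrt2-8/3)\,t\ge0$.
\end{proof}

Define the weight function and the predictor
\begin{align}
w(h,h')&=\frac{\alpha(h)\big(u(h')-g(h')\big)+\beta(h)v(h')}{\alpha(h)^2+\beta(h)^2},\label{eq:w}\\
Q^*(x^N,y^{N-1})&=\sum_{j=1}^{N-1}w(h_N,h_j)\,H_{Nj}\,y_j.\label{eq:Q}
\end{align}
Our first main result bounds its regret.

\begin{thm}\label{thm:upper}
For every law $P_\phi$ with $E\{Y^2\}<\infty$,
\begin{equation}\label{eq:instance}
R_N(P_\phi,Q^*)\le E\{h_NY_N^2\}.
\end{equation}
In particular, $R_N(P_\phi,Q^*)\le\sigma^2\min\{d/N,1\}$ for every $P_\phi\in\Phi$.
\end{thm}

\begin{proof}
Let
\[
e_i=Y_i-\sum_{j\ne i}w(h_i,h_j)H_{ij}Y_j
\]
be the error of the predictor when sample $i$ is used as the test sample. By symmetry, each $e_i$ has the same distribution as $Y_N-Q^*$.

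Let $A,G,U,V$ be the diagonal matrices with entries $a(h_i),g(h_i),u(h_i),v(h_i)$, and put
\[
M=(I-H)U+HG,\qquad M'=(I-H)V.
\]
Their diagonal entries are $\alpha_i=\alpha(h_i)$ and $\beta_i=\beta(h_i)$. For $j\neq i$,
\[
M_{ij}=-H_{ij}\big(u(h_j)-g(h_j)\big),\qquad M'_{ij}=-H_{ij}v(h_j).
\]
Therefore
\[
e_i=\frac{\alpha_i(M\bY)_i+\beta_i(M'\bY)_i}{\alpha_i^2+\beta_i^2}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:scalar} give $e_i^2\le(M\bY)_i^2+(M'\bY)_i^2$. Sum over $i$. Using the orthogonality of the ranges of $H$ and $I-H$, and then the parallelogram law, we get
\begin{align}\label{eq:loo}
\begin{aligned}
\sum_ie_i^2&\le\|(I-H)U\bY\|^2+\|(I-H)V\bY\|^2+\|HG\bY\|^2\\
&=\|(I-H)A\bY\|^2+\|(I-H)G\bY\|^2+\|HG\bY\|^2\\
&=\|(I-H)A\bY\|^2+\sum_ig(h_i)^2Y_i^2.
\end{aligned}
\end{align}
Take expectations, and apply case (i) of Lemma \ref{lem:penalty} together with (\ref{eq:cg}). The result is
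\[
N\,E\{(Y_N-Q^*)^2\}\le N\cL_\phi^*+E\Big\{\sum_ih_iY_i^2\Big\},
\]
which is (\ref{eq:instance}) by symmetry. If $P_\phi\in\Phi$, then $E\{Y_i^2|X^N\}=E\{Y_i^2|X_i\}\le\sigma^2$. The leverages depend only on $X^N$, so the last claim follows from (\ref{eq:trace}).
\end{proof}

By Lemma \ref{lem:prior}, Theorem \ref{thm:upper} shows that for every prior on $\Phi$ the penalty in (\ref{eq:J}) cancels the first term up to $\sigma^2\min\{d/N,1\}$. Our second main result shows that priors with zero penalty nearly attain this value.

\begin{thm}\label{thm:sandwich}
For all $N\ge2$ and $d\ge1$,
\begin{align*}
\left(1-\frac{4\sqrt{\log N}}{N^{1/4}}\right)\sigma^2\min\left\{\frac dN,1\right\}
&\le R_N^*(\Theta,\Phi_0)\\
&\le R_N^*(\Theta,\Phi)\le\sigma^2\min\left\{\frac dN,1\right\}.
\end{align*}
If $d>N$, both min-max regrets equal $\sigma^2$.
\end{thm}

\begin{proof}
Only the lower bounds remain to be proved. By scaling, assume $\sigma=1$. We apply Lemma \ref{lem:prior} to two priors on $\Phi_0$.

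\emph{A prior for small $d$.} This is the classical beta prior \cite{HL}, used in each coordinate. Let $X$ be uniform on the standard basis of $\R^d$, and let $Y=\pm1$ have conditional mean $\theta^\top X$. For $b>0$, let the variables $(1+\theta_k)/2$ be independent with law $\mathrm{Beta}(b/2,b/2)$, so that $E\{\theta_k^2\}=1/(b+1)$.

Suppose the test feature occurs $m$ times in the training sample. The posterior mean of the corresponding coordinate is the sum of these $m$ labels divided by $b+m$. Its mean square error is
\begin{equation}\label{eq:beta}
\frac{m\,E\{1-\theta_k^2\}+b^2E\{\theta_k^2\}}{(b+m)^2}=\frac b{(b+1)(b+m)}.
\end{equation}
The count $m$ is independent of $\theta$ and has mean $(N-1)/d$. By Jensen's inequality,
\begin{equation}\label{eq:betaJ}
J(\pi)\ge\frac b{(b+1)\big(b+(N-1)/d\big)}.
\end{equation}
Choosing $b=\sqrt{N/d}$ gives
\begin{equation}\label{eq:low1}
R_N^*(\Theta,\Phi_0)\ge\frac1{(1+\sqrt{N/d})^2}\ge\frac dN\left(1-2\sqrt{d/N}\right).
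\end{equation}

\emph{A prior for large $d$.} Let $d\ge2$ and $0<p\le1$. As is customary in lower bounds for learning \cite{EHKV}, we place mass $1-p$ on an uninformative feature. Draw a parameter $\nu\sim\mathcal N(0,\gamma^2I_{d-1})$. Given $\nu$, generate a sample from a uniform sign $Y$ and an independent vector $W\sim\mathcal N(0,I_{d-1})$. Using a further independent coin, set
\[
X=\begin{cases}(W,\;Y-\nu^\top W)&\text{with probability }p,\\0&\text{with probability }1-p.\end{cases}
\]
For $\theta=(\nu,1)$ we have $Y=\theta^\top X$ when $X\ne0$, and $E\{Y|X=0\}=0$. So this law belongs to $\Phi_0$.

Let $\mathcal I=\{i:X_i\ne0\}$, and consider the event that $N\in\mathcal I$ and $|\mathcal I|\le d-1$. Condition on $\mathcal I$, on $(W_i)_{i\in\mathcal I}$ and on $Y^{N-1}$. The label $Y_N$ is still a uniform sign. The only remaining observations are the last coordinates of the features $X_i$, $i\in\mathcal I$. Given also $Y_N$, they form a Gaussian vector with mean $(Y_i)_{i\in\mathcal I}$. Its covariance is $\gamma^2$ times the Gram matrix of $(W_i)_{i\in\mathcal I}$, which is almost surely invertible.

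Hence the total variation distance between the laws corresponding to $Y_N=1$ and $Y_N=-1$ tends to zero as $\gamma\to\infty$. If $q_+$ and $q_-$ are their densities, the conditional mean square error of $Q_\pi$ is
\[
1-\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\ge1-\frac12\int|q_+-q_-|\longrightarrow1.
\]
On our event $\eta_\phi(X_N)=Y_N$. By Fatou's lemma and Lemma \ref{lem:prior},
\begin{equation}\label{eq:binom}
R_N^*(\Theta,\Phi_0)\ge p\,\Pr\{\mathrm{Bin}(N-1,p)\le d-2\}.
\end{equation}

If $d>N$, take $p=1$. The bound equals one, as claimed. If $2\le d\le N$, take $\delta=\sqrt{(\log d)/(d-1)}\in(0,1)$ and $p=(1-\delta)(d-1)/N$. The Chernoff bound gives
\[
\Pr\{\mathrm{Bin}(N-1,p)\ge d-1\}\le\big((1-\delta)e^\delta\big)^{d-1}\le e^{-(d-1)\delta^2/2}=d^{-1/2}.
\]
Substituting in (\ref{eq:binom}),
\begin{equation}\label{eq:low2}
R_N^*(\Theta,\Phi_0)\ge\frac dN\left(1-\frac1d-\delta-\frac1{\sqrt d}\right)\ge\frac dN\left(1-4\sqrt{\frac{\log d}d}\right).
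\end{equation}
The theorem follows by using (\ref{eq:low1}) when $d\le\sqrt N$ and (\ref{eq:low2}) when $\sqrt N<d\le N$.
\end{proof}

Theorem \ref{thm:sandwich} implies that $R_N^*(\Theta,\Phi)/R_N^*(\Theta,\Phi_0)\to1$ as $N\to\infty$, uniformly in $d$. The two priors reach this limit for different reasons. Under the first, the labels are noisy and the leverages are small. Under the second, the informative labels are noiseless and their leverages typically equal one.

\section{The Algorithm and Earlier Predictors}\label{sec:algorithm}

\subsection{Algorithm Development}

The predictor (\ref{eq:Q}) needs only the diagonal and the last row of $H$. Algorithm \ref{alg} computes them with $O(Nd^2)$ arithmetic operations, and has no tuning parameter.

\begin{algorithm}
\caption{Leverage-weighted prediction}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: features $x_1,\dots,x_N$ and labels $y_1,\dots,y_{N-1}$
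\State Compute a matrix $O$ whose columns are an orthonormal basis of the column space of $\bX$, and denote its rows by $o_1^\top,\dots,o_N^\top$
\For{$i=1,\dots,N$}
\State $h_i\gets\|o_i\|^2$
\EndFor
\State \textbf{Return}: $\sum_{j<N}w(h_N,h_j)\,(o_N^\top o_j)\,y_j$, with $w$ from (\ref{eq:w})
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with Earlier Predictors}

The two classical predictors also have the form (\ref{eq:Q}), with other weights:
\begin{equation}
Q^{\mathrm{VAW}}=\sum_{j<N}H_{Nj}y_j,\qquad Q^{\mathrm{FW}}=(1-h_N)\,Q^{\mathrm{VAW}}.
\end{equation}
The first is the prediction of the unregularized Vovk--Azoury--Warmuth forecaster at time $N$, and the second is the predictor of \cite{FW}.

\subsubsection{The Vovk--Azoury--Warmuth predictor}

Case (ii) of Lemma \ref{lem:penalty} shows that this predictor has regret $O(d/N)$ without any averaging or modification.

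\begin{thm}\label{thm:vaw}
For every $P_\phi\in\Phi$ we have $R_N(P_\phi,Q^{\mathrm{VAW}})\le\frac54\,\sigma^2d/N$.
\end{thm}

\begin{proof}
Let $D=\diag(h_i)$. The vector of leave-one-out errors is
\[
(I-H+D)\bY=(I-H)(I+D)\bY+HD\bY.
\]
Its squared norm is at most $\|(I-H)(I+D)\bY\|^2+\sum_ih_i^2Y_i^2$. In case (ii) we have $A=I+D$ and $c(h)=h-h^3$. Arguing as in Theorem \ref{thm:upper},
\[
N\,R_N(P_\phi,Q^{\mathrm{VAW}})\le E\Big\{\sum_ih_i\big(1+h_i(1-h_i)\big)Y_i^2\Big\}\le\frac54\,\sigma^2d.\qedhere
\]
\end{proof}

\subsubsection{The Forster--Warmuth predictor}

A better analysis of $Q^{\mathrm{FW}}$ could not have closed the gap.

\begin{prop}\label{prop:fw}
For $d=1$ and $\sigma=1$,
\[
\liminf_{N\to\infty}N\sup_{P_\phi\in\Phi}R_N(P_\phi,Q^{\mathrm{FW}})\ge\frac43.
\]
\end{prop}

\begin{proof}
Fix $\delta\in(0,1)$. Let $(X,Y)$ equal $(1,1)$ with probability $p$ and $(\delta,-1)$ otherwise, where $p/(1-p)=\delta(3+\delta)/2$. The best coefficient is $\theta=1/3$. Put $\varepsilon=Y-\theta X$, so that $E\{X\varepsilon\}=0$.

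Let $\hat\theta$ be the least squares coefficient of the training sample. Then $Q^{\mathrm{FW}}=(1-h_N)^2\hat\theta X_N$, with $|\hat\theta|\le1/\delta$ and $h_N\le1/(N\delta^2)$. Expanding the square,
\[
R_N(P_\phi,Q^{\mathrm{FW}})=E\{X^2\}E\{(\hat\theta-\theta)^2\}+4E\{h_N\hat\theta X_N(Y_N-\hat\theta X_N)\}+O(N^{-2}).
\]
Here $\hat\theta-\theta=\sum_{i<N}X_i\varepsilon_i/\sum_{i<N}X_i^2$. Since $X\ge\delta$, the variables $\sqrt N(\hat\theta-\theta)$ have bounded fourth moments. The central limit theorem and the law of large numbers therefore give
\[
N\,R_N(P_\phi,Q^{\mathrm{FW}})\longrightarrow\frac{E\{X^2(\varepsilon^2+4\theta X\varepsilon)\}}{E\{X^2\}}.
\]
As $\delta\to0$, the share of the atom $(1,1)$ in $E\{X^2\}$ tends to one. So the right side tends to $4/9+8/9=4/3$.
\end{proof}

\subsubsection{Stochastic and individual settings}

The proof in \cite{FW} bounds the leave-one-out loss, for every individual data set, by the least squares training error plus $2\sum_ih_iy_i^2$. No predictor improves the constant in such an inequality.

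\begin{prop}\label{prop:loo}
Let $N=md$, and let $x^N$ contain $m$ copies of each standard basis vector. Let $\hat y_i$ be any function of the labels other than $y_i$. Then for some $y^N\in\{-1,1\}^N$,
\[
\frac1N\sum_i(y_i-\hat y_i)^2-\min_\theta\frac1N\sum_i(y_i-\theta^\top x_i)^2\ge\frac{2d}N\left(1+\sqrt{d/N}\right)^{-2}.
\]
\end{prop}

\begin{proof}
Draw the labels using the beta prior of Theorem \ref{thm:sandwich}, with $b=\sqrt m$. The mean noise variance is $b/(b+1)$. By (\ref{eq:beta}), the expectation of the first term is at least
\[
\frac b{b+1}\Big(1+\frac1{b+m-1}\Big).
\]
The second term is the average of the empirical variances of the $d$ groups, and its expectation is $\frac b{b+1}(1-\frac1m)$. The difference is at least $\frac2m(1+1/b)^{-2}$.
\end{proof}

Thus, when $N/d$ is large, the optimal constant is two for individual data and one for i.i.d.\ data, however badly the model is misspecified. Fogel and Feder \cite{FF} found the same ratio between the leave-one-out and the well-specified regrets of the multinomial class under log-loss.

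\section{Misspecified Batch Regression Extensions}\label{sec:extensions}

\subsection{Combined Batch and Online Learning}

Suppose that the learner receives $N$ training pairs and then predicts $L$ further labels in sequence, seeing each label after predicting it. This is the square loss version of the combined setting in \cite{VF}. Define
\[
R^*_{N,L}(\Theta,\Phi)=\inf_{Q_1,\dots,Q_L}\sup_{P_\phi\in\Phi}\frac1L\sum_{t=1}^LR_{N+t}(P_\phi,Q_t).
\]

\begin{cor}
For all $N,L,d\ge1$,
\begin{align*}
\frac1{(1+\sqrt{d/N})^2}\,\frac{\sigma^2d}L\log\Big(1+\frac LN\Big)
&\le R^*_{N,L}(\Theta,\Phi_0)\\
&\le R^*_{N,L}(\Theta,\Phi)\le\frac{\sigma^2d}L\log\Big(1+\frac LN\Big).
\end{align*}
\end{cor}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:upper} at each step and use $\sum_{t=1}^L1/(N+t)\le\log(1+L/N)$.

For the lower bound, let $\sigma=1$ and use the beta prior with $b=\sqrt{N/d}$ for all steps. Put $m_t=(N+t-1)/d\ge b^2$. By (\ref{eq:betaJ}), the Bayes regret at step $t$ is at least
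\[
\frac b{(b+1)(b+m_t)}\ge\frac1{m_t(1+1/b)^2}.
\]
Summing and using $\sum_{t=1}^L1/(N+t-1)\ge\log(1+L/N)$ completes the proof.
\end{proof}

\subsection{Vector Labels}

Let $Y\in\R^k$, let the loss be the squared Euclidean distance, and let the hypotheses be all linear maps from $\R^d$ to $\R^k$.

\begin{cor}
If $E\{\|Y\|^2|X\}\le\sigma^2$, then the predictor (\ref{eq:Q}) has regret at most $\sigma^2\min\{d/N,1\}$, for every $k$.
\end{cor}

\begin{proof}
Both the loss and the best linear risk are sums over the coordinates of $Y$. Summing (\ref{eq:instance}) over the coordinates bounds the regret by $E\{h_N\|Y_N\|^2\}$. The claim follows as in Theorem \ref{thm:upper}.
\end{proof}

For example, encode a class label as a standard basis vector, and project the prediction onto the probability simplex. The projection cannot increase the loss. We obtain a probability forecast whose Brier regret against all linear maps is at most $d/N$, for any number of classes.

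\section{Conclusions and Future Research Directions}\label{sec:conclusions}

We determined the min-max regret of distribution-free linear regression to first order. It equals $(1-o(1))\,\sigma^2\min\{d/N,1\}$, uniformly in the dimension, and an explicit predictor satisfies the upper bound without any lower order term. The proof bounds the mismatch penalty through the positivity of the hat matrix kernel. As a consequence, the principle of \cite{VF}, that the hypothesis class determines the batch regret, holds here even though the set of data generating distributions cannot be learned.

Several questions remain. For $d\le N$ we have not found the exact value of the regret or its second order term. We do not know the best constant for the Vovk--Azoury--Warmuth predictor, which lies between $1$ and $5/4$. Our bounds hold in expectation, and deviation bounds in this model require other methods \cite{MVZ}. Finally, it would be useful to find counterparts of Lemma \ref{lem:penalty} for penalized kernel regression and for generalized linear models with log-loss.

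\begin{thebibliography}{99}

\bibitem{MVZ}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy, ``Distribution-free robust linear regression,'' \emph{Mathematical Statistics and Learning}, vol.~4, pp.~253--292, 2021.

\bibitem{VZ}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy, ``Suboptimality of constrained least squares and improvements via non-linear predictors,'' \emph{Bernoulli}, vol.~29, no.~1, 2023.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{Vovk}
V.~Vovk, ``Competitive on-line statistics,'' \emph{International Statistical Review}, vol.~69, no.~2, pp.~213--248, 2001.

\bibitem{AW}
K.~S.~Azoury and M.~K.~Warmuth, ``Relative loss bounds for on-line density estimation with the exponential family of distributions,'' \emph{Machine Learning}, vol.~43, pp.~211--246, 2001.

\bibitem{FW}
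J.~Forster and M.~K.~Warmuth, ``Relative expected instantaneous loss bounds,'' \emph{Journal of Computer and System Sciences}, vol.~64, no.~1, pp.~76--102, 2002.

\bibitem{Tsybakov}
A.~B.~Tsybakov, ``Optimal rates of aggregation,'' in \emph{Conference on Learning Theory}, 2003, pp.~303--313.

\bibitem{Mourtada}
J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Annals of Statistics}, vol.~50, no.~4, 2022.

\bibitem{GGHS}
P.~Gaillard, S.~Gerchinovitz, M.~Huard and G.~Stoltz, ``Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss,'' in \emph{Algorithmic Learning Theory}, 2019.

\bibitem{VF}
S.~Vituri and M.~Feder, ``Universal batch learning under the misspecification setting,'' arXiv:2405.07252, 2024.

\bibitem{FP}
M.~Feder and Y.~Polyanskiy, ``Sequential prediction under log-loss and misspecification,'' in \emph{Conference on Learning Theory}, 2021.

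\bibitem{VF2}
S.~Vituri and M.~Feder, ``Misspecified universal learning,'' arXiv:2605.10282, 2026.

\bibitem{Schoenberg}
I.~J.~Schoenberg, ``Positive definite functions on spheres,'' \emph{Duke Mathematical Journal}, vol.~9, pp.~96--108, 1942.

\bibitem{HJ}
R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{HL}
J.~L.~Hodges and E.~L.~Lehmann, ``Some problems in minimax point estimation,'' \emph{Annals of Mathematical Statistics}, vol.~21, pp.~182--197, 1950.

\bibitem{EHKV}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Information and Computation}, vol.~82, pp.~247--261, 1989.

\bibitem{FF}
Y.~Fogel and M.~Feder, ``Leave-one-out learning with log-loss,'' arXiv:2511.12718, 2025.

\end{thebibliography}
\end{document}
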